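Claude

*Autonomous unpublished manuscript*

UDC 519.85

# NEARLY TIGHT COMPLEXITY BOUNDS FOR MINIMIZING THE SAVAGE FUNCTION WITH HÖLDER-SMOOTH LOSSES AND SMALL REGRET

We consider $m$ convex losses with Hölder gradients on a known compact convex set. Up to a factor $\log^3 2m$, we find the dimension-free number of first-order calls that a randomized method needs to minimize the Savage function, in terms of the accuracy and the optimal regret. For Lipschitz gradients and a common minimizer it is $m\kappa^{1/3}+m^{3/4}\kappa^{1/2}$, where $1/\kappa$ is the relative accuracy. Minimizing the losses separately costs $m\kappa^{1/2}$. The saving disappears if the optimal regret can reach the accuracy, or if the losses are merely Lipschitz.

**Keywords:** *Savage function, minimax regret, oracle complexity, lower bound, randomization.*

Savage's criterion [1] compares a decision with the best decision for each state of nature, so its definition contains $m$ unknown optimal values. Godonoaga, Blanutsa and Chumakov [2] estimate them by $m$ internal subgradient processes and prove that an external process using these estimates converges. They give no rates. We ask whether the cost of $m$ separate minimizations can be avoided, and answer with lower and upper bounds that agree up to a power of $\log 2m$.

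Let $U\subset E^n$ be a known compact convex set of diameter at most $D$. For $i\in I_m=\{1,\dots,m\}$, let $r_i(u)=r(u,Q_i)$ be the loss in state $Q_i$, and put
$$r_i^*=\min_U r_i,\qquad \bar r_i=r_i-r_i^*,\qquad R_S=\max_{i\in I_m}\bar r_i,\qquad R_S^*=\min_U R_S .$$
We assume that the losses are convex on $E^n$ and that, for known $H>0$ and $\nu\in[0,1]$, their subgradients satisfy
$$\|r_i'(u)-r_i'(v)\|\le H\|u-v\|^\nu ,\qquad u,v\in E^n. \tag{1}$$
The case $\nu=0$ covers the Lipschitz losses of [2], and $\nu=1$ means Lipschitz gradients.

A *call* chooses $i\in I_m$ and $u\in U$ and returns $r_i(u)$ and $r_i'(u)$. Only calls are counted, and auxiliary convex problems with known data are solved exactly. Any functional constraints are regarded as part of the known set $U$. An *$\varepsilon$-solution* is a point $u\in U$ with $R_S(u)\le R_S^*+\varepsilon$. For $\rho\ge0$ define
$$\kappa=\frac{HD^{1+\nu}}{\varepsilon},\qquad \theta=\min\Big\{1,\ \frac1{\sqrt m}+\frac\rho\varepsilon\Big\},\qquad W(\rho)=m\,\kappa^{\frac{2}{3+3\nu}}+m\,(\theta^\nu\kappa)^{\frac{2}{1+3\nu}}. \tag{2}$$
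We show that $W(\rho)$ is, up to a factor $\log^3 2m$, the complexity of the problems with $R_S^*\le\rho$.

**Remark.** One loss can be minimized in $O(\kappa^{2/(1+3\nu)})$ calls, and this is optimal [3, 4]. Separate internal processes therefore cost $m\kappa^{2/(1+3\nu)}$, and we know of no better earlier bound for the Savage function. For the ordinary maximum of $m$ losses, Carmon, Jambulapati, Jin and Sidford [5] give the lower bounds $m\kappa^{2/3}+\kappa^2$ for $\nu=0$ and $m\kappa^{1/3}+\sqrt{m\kappa}$ for $\nu=1$. Methods for that problem appear in [5, 6]. The work [7] treats minimax regret with a stochastic oracle. The first term of (2) comes essentially from [5]. The main new point is the second term, in both directions.

By scaling we take $H=D=1$, so that $\kappa=1/\varepsilon$ and
$$0\le r_i(u)-r_i(v)-(r_i'(v),u-v)\le\|u-v\|^{1+\nu}. \tag{3}$$
We write $B(y,\sigma)$ for a closed ball. All implied constants are absolute.

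**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $\nu\in[0,1]$, $\rho\ge0$ and $\kappa\ge2^{12}$. Let $U$ be a ball of diameter $D$ in $E^n$, where $n$ is at least a suitable polynomial in $m$ and $\kappa$. Then every randomized method making at most $cW(\rho)$ calls fails, with probability greater than $1/2$, to find an $\varepsilon$-solution of some problem satisfying (1) and $R_S^*\le\rho$.*

**Demonstration.** Take $U=B(0,1/2)$. We use two standard tools: local smoothing as in [4], and random directions as in [5, 8].

**Lemma 1.** *Let $F$ be convex and 1-Lipschitz on $E^n$, let $\mu>0$, and put*
$$F^\mu(u)=\frac{\mu^\nu}{2}\min_v\Big\{F(v)+\frac{\|u-v\|^2}{2\mu}\Big\}.$$
*Then $F^\mu$ is convex, satisfies (1) with $H=1$, and*
$$\tfrac12\mu^\nu(F-\mu/2)\le F^\mu\le\tfrac12\mu^\nu F.$$
*A global minimizer of $F$ minimizes $F^\mu$, with value $\frac12\mu^\nu\min F$. The value and gradient of $F^\mu$ at $u$ depend only on the restriction of $F$ to $B(u,\mu)$.*

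**Proof of Lemma 1.** The minimum above is the Moreau envelope of $F$. It lies between $F-\mu/2$ and $F$, and is at least $\inf F$. Its gradient is $(u-v)/\mu$, where $v$ is the minimizing point. This gradient has norm at most 1, so $v\in B(u,\mu)$. It is also $1/\mu$-Lipschitz, and $\min\{2,d/\mu\}\le2(d/\mu)^\nu$ gives (1). Lemma 1 is proved.

**Lemma 2.** *Let $v_1,\dots,v_M$ be a uniformly random orthonormal system in $E^n$, independent of all other data. Suppose an oracle discloses these vectors one at a time. Its choice of what to disclose, and its answers, depend on the system only through the vectors disclosed. Let a method make at most $Q$ calls. With probability at least $1-(Q+1)M/(\mu^2(n-M))$, every query point and the output satisfy $|(v_j,u)|\le\mu$ for all $v_j$ undisclosed when the point was chosen.*

**Proof of Lemma 2.** Condition on the other data and on the disclosed vectors. Then $u$ is fixed, and each undisclosed $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. Hence $\mathbb E(v_j,u)^2\le1/(n-M)$. Apply Chebyshev's inequality and a union bound. Lemma 2 is proved.

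**Proof of Theorem 1.** We treat the two terms of (2) separately. In each case $n$ is chosen so that the exceptional probability in Lemma 2 is at most $1/10$. It suffices to show that the failure probability exceeds $1/2$ on a random problem.

**Case A: the second term.** We may assume $\theta^\nu\kappa>2^{13}$, since otherwise this term is $O(m)$ and is absorbed by the first. For an integer $N\ge1$ put
$$\beta=\frac{\theta}{64N^{3/2}},\qquad \mu=\frac\beta8,\qquad h=\frac1{4\sqrt N},\qquad \eta=\frac{\mu^\nu h}{2}=\frac18\Big(\frac\theta{512}\Big)^{\nu}N^{-\frac{1+3\nu}2}.$$
Choose the largest $N$ with $\eta>2\varepsilon$. Then $\eta\le8\varepsilon$ and $N=\Omega\big((\theta^\nu\kappa)^{2/(1+3\nu)}\big)$.

Take a random orthonormal system $v_{ij}$, $i\le m$, $j\le N$, and write $x_{ij}=(v_{ij},u)$. Independently draw a uniform state $I$. Put $t_I=h$ and $t_i=0$ for $i\ne I$. Define $r_i=F_i^\mu$, where
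$$F_i(u)=\max\Big\{-t_i,\ \max_{1\le j\le N}\big[(N+1-j)\beta-x_{ij}\big]\Big\}.$$
The minimum $-t_i$ is attained at
$$u_i=\sum_j\big(t_i+(N+1-j)\beta\big)v_{ij}.$$
We have $\|u_i\|\le t_i\sqrt N+\theta/64$, so $u_i\in U$.

We first check that $R_S^*\le\min\{\rho,\varepsilon/2\}$. If $\theta\le2/\sqrt m$, then $\sum_iu_i$ has norm at most $1/4+\sqrt m\,\theta/64\le1/2$ and minimizes every loss. Otherwise $\rho\ge\theta\varepsilon/2$. In that case, at $u_I$ the regret of $I$ is zero, and every other regret is at most
$$\tfrac12\mu^\nu N\beta=\theta\eta/16\le\theta\varepsilon/2 .$$

If $|x_{IN}|\le\mu$, then $F_I(u)\ge\beta-\mu$. Thus $r_I(u)\ge0$, and $\bar r_I(u)\ge\eta>2\varepsilon$. Such a point is not an $\varepsilon$-solution.

Suppose $k\le N$ and $|x_{ij}|\le\mu$ for all $j\ge k$. On $B(u,\mu)$ these coordinates are at most $\beta/4$ in absolute value. There the $k$-th affine term exceeds all later terms and the constant $-t_i$. By Lemma 1, the answer at $u$ is the same as for the maximum of the first $k$ affine terms.

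Introduce an ideal oracle. At the $k$-th call to state $i$, for $k\le N$, it discloses $v_{ik}$ and answers using the first $k$ affine terms. Later calls receive true answers. On the event of Lemma 2 for the ideal run, the ideal and true runs coincide, by induction on the calls.

Let the method make at most $mN/4$ calls. In the ideal run with all $t_i=0$, at most $m/4$ states receive $N$ or more calls. This run is independent of $I$, so with probability at least $3/4$ state $I$ receives fewer than $N$ calls. On that event the ideal run with $t_I=h$ is identical, and $v_{IN}$ remains undisclosed. The true run therefore fails with probability at least $3/4-1/10$.

**Case B: the first term.** We adapt the chain of [5]. Put $\beta=1/(6T^{3/2})$ and $\mu=\beta/8$, where $T$ is the largest positive integer with $\mu^{1+\nu}>\varepsilon$. It exists because $\kappa\ge2^{12}$, and $T=\Omega(\kappa^{2/(3+3\nu)})$.

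Take a random orthonormal system $v_1,\dots,v_T$ and independent uniform states $\pi_1,\dots,\pi_T$. Put $x_j=(v_j,u)$ and $x_0=3T\beta$. Define $r_i=F_i^\mu$, where
$$F_i(u)=\max\Big\{0,\ \max_{j:\,\pi_j=i}\tfrac12(x_{j-1}-x_j-\beta)\Big\}.$$
The point $x_0\sum_jv_j$ has norm $1/2$ and minimizes all losses, so $R_S^*=0$. If $|x_T|\le\mu$, then $x_{j-1}-x_j\ge2\beta$ for some $j$. Hence $F_{\pi_j}(u)\ge4\mu$ and $R_S(u)\ge\mu^{1+\nu}>\varepsilon$.

If $|x_j|\le\mu$ for all $j\ge k$, the terms with $j>k$ are negative on $B(u,\mu)$. The ideal oracle now works in stages $k=1,\dots,T$. In stage $k$ it omits the terms with $j>k$. When state $\pi_k$ is called, it discloses $v_k$ and the stage ends. Again the ideal and true runs coincide on the event of Lemma 2.

Until stage $k$ ends, the answers reveal about $\pi_k$ only that it is not among the states called in that stage. So a stage ends within $m/8$ calls with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $T/2$ stages end so quickly. On that event $mT/16$ calls cannot disclose $v_T$. The failure probability is again at least $3/4-1/10$.

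Theorem 1 is proved.

**Remark.** For $\nu=1$ and $m\ge2$, deterministic methods need $\Omega(m\sqrt\kappa)$ calls in high dimension, even when $R_S^*=0$. This follows by an argument of [8]. Take
$$r_i=\tfrac18\sum_{j\le T}\chi_{ij}(x_{j-1}-x_j)^2,\qquad x_0=\frac1{2\sqrt T},\qquad x_j=(v_j,u).$$
Divide the calls into $T$ rounds of length $\lfloor m/2\rfloor$. Set $\chi_{ij}=0$ if state $i$ is called in round $j$, and $\chi_{ij}=1$ otherwise. After round $j$, choose a unit vector $v_j$ orthogonal to all earlier queries and directions; choose $v_T$ orthogonal to the output as well. The answers in round $j$ involve only terms with index less than $j$, so the construction is consistent. The losses vanish at $x_0\sum_j v_j\in U$, while their mean at the output is at least $1/(64T^2)$.

We now show that randomized methods attain the bound of Theorem 1, up to logarithms, on every admissible set.

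**Theorem 2.** *Let (1) hold, let $U$ be any compact convex set of diameter at most $D$, and let $\kappa\ge1$. There is a randomized method that does not know $R_S^*$, always returns an $\varepsilon$-solution, and makes*
$$O\big(W(R_S^*)\log^3 2m\big)$$
*calls in expectation.*

**Demonstration.** The method first makes the mean regret small. It then estimates the values $r_i^*$, which is cheap for states with small regret. Finally, it minimizes the maximal regret, adding the sum of the losses as a penalty so that few states are active at a time.

Let $\Phi$ be convex on $U$. Given $a\in(0,1]$ and $\tau>0$, put $\sigma=a^{3/2}$ and $\delta=a\tau$. A *test* with centre $y\in U$ and level $t$ returns one of the following:

(i) a point $x'\in U$ with $\Phi(x')\le t+\delta$;

(ii) a closed convex set $K\subseteq U$ that contains $\{u\in U:\Phi(u)\le t\}$ and is disjoint from $B(y,\sigma)$.

The next lemma combines the accelerated level method [9] with the idea of acceleration through small balls [5].

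**Lemma 3.** *Suppose a point $x\in U$ with $\Phi(x)\le t_0+9\tau$ is given. At most $10/a$ tests, at levels at most $t_0+9\tau$, either produce a point with $\Phi\le t_0+2\tau$ or establish that $\min_U\Phi>t_0$.*

**Proof of Lemma 3.** Start with $z=x$ and $b=t_0+9\tau$, and maintain $\Phi(x)\le b$. While $b>t_0+2\tau$, perform a test with
$$y=(1-a)x+az,\qquad t=b-2a\tau .$$
In case (i), replace $x$ by $x'$ and $b$ by $b-a\tau$. This happens at most $\lceil7/a\rceil$ times.

In case (ii), let $K'=\{u\in U:(1-a)x+au\in K\}$. Since $(1-a)b+at_0\le t$, this set contains every $u^*\in U$ with $\Phi(u^*)\le t_0$. All its points are farther than $\sigma/a=\sqrt a$ from $z$. Replace $z$ by its projection onto $K'$. This decreases $\|z-u^*\|^2$ by more than $a$. If $K'$ is empty, or case (ii) has occurred $\lceil1/a\rceil$ times, no such $u^*$ exists and we stop. Lemma 3 is proved.

Lemma 3 yields a *gap reduction*. Given $l\le\min_U\Phi\le\Phi(x)\le b$, apply it with $\tau=(b-l)/4$ and $t_0=l+\tau$. Either outcome multiplies the gap $b-l$ by $3/4$. In particular, it gives the following known bound [3, 9].

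**Lemma 4.** *Let $\Phi$ be the maximum of $k$ functions satisfying (3), and let $\varepsilon'>0$. With $O\big(k(1+(\varepsilon')^{-2/(1+3\nu)})\big)$ calls one finds $x\in U$ and $b$ such that $\Phi(x)\le b\le\min_U\Phi+\varepsilon'$.*

**Proof of Lemma 4.** Linearizing all $k$ functions at $y$ gives a convex $\hat\Phi$ with
$$\hat\Phi\le\Phi\le\hat\Phi+\|\cdot-y\|^{1+\nu}.$$
Minimizing $\hat\Phi$ over $U$ gives an initial gap of 1. For $a=\min\{1,\tau^{2/(1+3\nu)}\}$ we have $\sigma^{1+\nu}\le\delta$. A test then consists in forming $K=\{u\in U:\hat\Phi(u)\le t\}$ and returning a point of $K\cap B(y,\sigma)$, or $K$ itself if there is none. The costs of the gap reductions form a geometric series. Lemma 4 is proved.

The next test allows a larger $a$ at nearly the same cost. Its random updates of lower models follow the idea of [10].

**Lemma 5.** *Let $s$ be an integer with $\sqrt m\le s\le m$. Put $\Lambda=m/s$ and*
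$$a=\min\Big\{1,\ \tau^{\frac2{3+3\nu}},\ (\tau\Lambda^\nu/20)^{\frac2{1+3\nu}}\Big\}. \tag{4}$$
*Let $A=c_0+s^{-1}\sum_ir_i$ and $g_i=r_i-b_i$, where $c_0$ and $b_i$ are known. A test can be performed with $O(m\log2m)$ calls in expectation in each of these situations:*

(a) *$\Phi=A$, at any level;*

(b) *$\Phi=A+\max\{3\tau,g_1,\dots,g_m\}$, at levels $t\le14\tau$, provided that for $u\in U$*
$$\Phi(u)\le14\tau\ \Longrightarrow\ \max_ig_i(u)\le14\tau\ \text{ and }\ \sum_i\max\{g_i(u),0\}\le14s\tau. \tag{5}$$
*The bound on the number of calls holds even if (5) fails.*

**Proof of Lemma 5.** We prove (b). For (a), omit the maximum and take $Y=U$ and $J=\emptyset$ below.

Put $p=(1+\nu)/2$ and $\omega=\sigma^{1+\nu}/\delta$. By (4), $\sigma^{1+\nu}\le\tau$ and $\omega\le\Lambda^\nu/20$. Since $1\le\Lambda\le\sqrt m$,
$$\omega\Lambda^{-p}\le\tfrac1{20},\qquad \omega\Lambda m^{-p}\le\tfrac1{20}. \tag{6}$$
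Call all states at $y$, and let $\ell_i$ be the linearization of $g_i$ there. Define
$$Y=\Big\{u\in U:\ \max_i\ell_i(u)\le14\tau,\ \ \sum_i\max\{\ell_i(u),0\}\le14s\tau\Big\},\qquad Z=Y\cap B(y,\sigma).$$
By (5), $Y$ contains $\{u\in U:\Phi(u)\le t\}$. If $Z$ is empty, return $Y$.

Let $\hat r_i$ be the maximum of the linearizations of $r_i$ collected so far, and put $e_i=r_i-\hat r_i\ge0$. Replacing each $r_i$ by $\hat r_i$ in $\Phi$ gives $\hat\Phi\le\Phi$. Put
$$P=\Phi+\frac{\delta\|\cdot-y\|^2}{2\sigma^2},\qquad \hat P=\hat\Phi+\frac{\delta\|\cdot-y\|^2}{2\sigma^2},\qquad V=\min_Z\hat P,$$
and let $z$ be the point attaining $V$.

It suffices to find $x\in Z$ with $G:=P(x)-V\le\delta/2$. Indeed, if $V\le t+\delta/2$, we return $x$. Otherwise $\hat\Phi>t$ on $Z$, and we return $\{u\in Y:\hat\Phi(u)\le t\}$.

We need two estimates. First, suppose new linearizations increase $V$ by $\Delta$ and move the minimizer by a distance $d$. Strong convexity gives $d^2\le2\sigma^2\Delta/\delta$. Using $\xi^p\le1+\xi$ for $\xi\ge0$, we obtain for every $k>0$
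$$d^{1+\nu}\le\omega\delta(2\Delta/\delta)^p\le\omega k^{-p}(\delta+2k\Delta). \tag{7}$$
Second,
$$e_i(u)\le2e_i(v)+2\|u-v\|^{1+\nu}. \tag{8}$$
To see this, let $e$ be $r_i$ minus a stored linearization that is maximal at $v$. By (3), $e(u)+e(2v-u)\le2e(v)+2\|u-v\|^{1+\nu}$. Now use $e(2v-u)\ge0$, $e(v)=e_i(v)$ and $e_i(u)\le e(u)$.

Start with $x=z$ and put $\gamma=1/(14\Lambda)$. One *round* consists of three steps.

1. Let $J=\{i:\ell_i(x)>\tau\}$. Call every state of $J$ at $z$.
2. For $j=1,\dots,s$, compute the current minimizer $z_j$ of $\hat P$ on $Z$, and call a uniformly random state at $z_j$.
3. Put $\bar z=s^{-1}\sum_jz_j$ and $x^+=(1-\gamma)x+\gamma\bar z$. Recompute the minimizer $z_{s+1}$, which serves as $z$ in the next round.

Since $x\in Y$, we have $|J|\le14s$. So a round uses at most $15s$ calls.

Let $V^+=V+\Delta$ be the model minimum after the round. Let $\Delta_j$ be the increase caused by the $j$-th random call, so that $\sum_j\Delta_j\le\Delta$. Suppose this call draws $i$, and put $d=\|z_{j+1}-z_j\|$. With $e_i$ taken just before the call, (3) and (8) give
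$$s\Delta_j\ge e_i(z_{j+1})-d^{1+\nu}\ge\tfrac12e_i(z_j)-2d^{1+\nu}.$$
By (6) and (7) with $k=m$,
$$\Lambda e_i(z_j)\le2m\Delta_j+4\Lambda d^{1+\nu}\le3m\Delta_j+\delta/5 .$$
Averaging over the draw, conditionally on the past, we get
$$s^{-1}\sum_ie_i(z_j)\le3m\,\mathbb E\Delta_j+\delta/5. \tag{9}$$
For $i\in J$, step 1 together with (6) and (7), now with $k=\Lambda$, gives
$$e_i(z_j)\le\|z_j-z\|^{1+\nu}\le(\delta+2\Lambda\Delta)/20. \tag{10}$$

Let $P_J\le P$ be the convex function obtained by keeping only $3\tau$ and the $g_i$ with $i\in J$ in the maximum. Then
$$P_J(z_j)\le V^++s^{-1}\sum_ie_i(z_j)+\max_{i\in J}e_i(z_j),$$
where the last term is zero if $J$ is empty. Average over $j$ and use (9) and (10). Conditionally on the start of the round,
$$\mathbb E\big[P_J(\bar z)-V^+\big]\le4\Lambda\,\mathbb E\Delta+\delta/4. \tag{11}$$

For $i\notin J$ we have $\ell_i(x^+)\le\tau+14\gamma\tau\le2\tau$. Hence $g_i(x^+)\le2\tau+\sigma^{1+\nu}\le3\tau$, and so $P(x^+)=P_J(x^+)$. By convexity, the new gap satisfies
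$$G^+\le(1-\gamma)(G-\Delta)+\gamma\big(P_J(\bar z)-V^+\big).$$
Since $4\gamma\Lambda\le1-\gamma$, inequality (11) yields
$$\mathbb EG^+\le(1-\gamma)G+\gamma\delta/4 .$$

Initially $G\le(\Lambda+1)\omega\delta\le\Lambda^2\delta/10$. After $\lceil28\Lambda\ln\Lambda\rceil$ rounds, therefore, $\mathbb EG\le0.35\,\delta$. As $G\ge0$, we have $G\le\delta/2$ with probability at least $0.3$. Check this with $m$ calls, and restart if it fails. Each attempt costs $O(m\log2m)$ calls. Condition (5) was used only to justify the returned set. Lemma 5 is proved.

**Proof of Theorem 2.** Take $\rho=R_S^*$ in (2) and write $W=W(\rho)$. It suffices to find a $9\varepsilon$-solution, since dividing $\varepsilon$ by 9 changes $W$ by a bounded factor.

We use one cost estimate twice. Suppose $s/m\le2\theta$, and run Lemma 3 with the tests of Lemma 5 along a geometric sequence of values $\tau\in[\varepsilon/4,2m]$, with ratio $1/2$ or $3/4$. By (4), the sum of the numbers $1/a$ is $O(\log2m+W/m)$. The expected number of calls is therefore
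$$O(W\log^22m). \tag{12}$$

*Stage 1: the sum of the losses.* Put $s_0=\lceil\sqrt m\rceil$, so that $s_0/m\le2\theta$. Apply gap reduction to $s_0^{-1}\sum_ir_i$, using Lemma 5(a). One linearization gives an initial gap of $m/s_0$. At the cost (12), we obtain $w\in U$ with
$$\sum_ir_i(w)\le\min_U\sum_ir_i+s_0\varepsilon,\qquad\text{hence}\qquad \sum_i\bar r_i(w)\le m\rho+s_0\varepsilon. \tag{13}$$
(For the mean of Hölder-smooth functions, a comparable rate is known from [11].)

*Stage 2: the internal problems.* Fix $i$. Start with the largest power of two $q\le m^{-1/2}$. Let $M_q$ be the minimum of $r_i$ on $w+q(U-w)\subseteq U$. The function
$$u\mapsto q^{-1-\nu}r_i\big(w+q(u-w)\big)$$
satisfies (3). Lemma 4 with $\varepsilon'=q^{-\nu}\varepsilon$ therefore gives a number $b\in[M_q,M_q+q\varepsilon]$, using $O\big(1+(q^\nu\kappa)^{2/(1+3\nu)}\big)$ calls. There are three possibilities.

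- If $q=1$, put $b_i=b$.
- If $q<1$ and $b\ge r_i(w)-q\varepsilon$, put $b_i=r_i(w)$. Convexity gives $M_q\le r_i(w)-q\bar r_i(w)$, so $\bar r_i(w)\le2\varepsilon$.
- Otherwise $\bar r_i(w)>q\varepsilon$. Double $q$ and repeat.

In the end $r_i^*\le b_i\le r_i^*+2\varepsilon$. So the functions $g_i=r_i-b_i$ satisfy
$$\bar r_i-2\varepsilon\le g_i\le\bar r_i. \tag{14}$$
The last value $q_i$ of $q$ is at most $\min\{1,\ m^{-1/2}+2\bar r_i(w)/\varepsilon\}$. By (13), the mean of the $q_i$ is at most $5\theta$. The function $q^{2\nu/(1+3\nu)}$ is concave, so by Jensen's inequality the whole stage costs $O(W\log2m)$ calls.

*Stage 3: the external problem.* Try in turn the values $s=s_0,2s_0,4s_0,\dots$ that do not exceed $m$. For each, put
$$A(u)=\varepsilon+s^{-1}\sum_i\big(r_i(u)-r_i(w)\big),\qquad \Phi_\tau=A+\max\{3\tau,g_1,\dots,g_m\}.$$
Start at $w$. For $\tau=2^k\varepsilon$, $k=\lceil\log_2s\rceil,\dots,0$, run Lemma 3 on $\Phi_\tau$ with $t_0=5\tau$, using Lemma 5(b). Each run starts at the point found by the previous one.

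If a run ends without a point, pass to the next $s$. Otherwise evaluate the final point $x$, accept it if $\max_ig_i(x)\le7\varepsilon$, and pass to the next $s$ if not. By (14), an accepted point has $R_S(x)\le9\varepsilon$. The bounds on the number of tests and on their cost hold whether or not the hypotheses on $\Phi_\tau$ do.

We claim that the attempt succeeds if $s\varepsilon\ge m\rho$. In that case $\rho\le\varepsilon$. Let $u^*$ minimize $R_S$. By (13), on $U$ we have
$$A\ge0,\qquad s^{-1}\sum_i\bar r_i\le A+\varepsilon,\qquad A(u^*)\le2\varepsilon .$$
For $\tau\ge\varepsilon$, these inequalities and (14) imply (5), and also $\Phi_\tau(u^*)\le5\tau$. For the first $\tau$ we have $g_i(w)\le2s\varepsilon\le2\tau$, so $\Phi_\tau(w)\le4\tau$.

Each run thus turns a point with $\Phi_\tau\le14\tau$ into one with $\Phi_\tau\le7\tau$. Since $\Phi_{\tau/2}\le\Phi_\tau$, this is a valid start for the next run. The last point satisfies $\max_ig_i\le7\varepsilon$, which proves the claim.

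Consequently every $s$ that is tried satisfies $s/m\le2\theta$. There are $O(\log2m)$ attempts, each of cost (12).

If all attempts fail, the largest $s$, which exceeds $m/2$, has $s\varepsilon<m\rho$. Then $\theta\ge1/2$. In this case apply Lemma 4 to $\max_ig_i$ with $\varepsilon'=\varepsilon$. It costs $O(m\kappa^{2/(1+3\nu)})=O(W)$ calls and, by (14), returns a $3\varepsilon$-solution.

Theorem 2 is proved.

**Conclusions.** Stopping the method of Theorem 2 at twice its expected-cost bound gives success probability at least $1/2$. Hence, for $\kappa\ge2^{12}$, the dimension-free randomized complexity of the class $R_S^*\le\rho$ lies between $\Omega(W(\rho))$ and $O(W(\rho)\log^32m)$.

If $\nu=0$ or $\rho\ge\varepsilon$, then $W$ has order $m\kappa^{2/(1+3\nu)}$. In these cases no method improves, in order, on solving the $m$ internal problems of [2] separately at the optimal rate.

If $\nu>0$ and $\rho$ is much smaller than $\varepsilon$, a saving is possible. For $\rho\le\varepsilon/\sqrt m$, and in particular when the losses share a minimizer, the second term of $W$ has order
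$$m^{\frac{1+2\nu}{1+3\nu}}\,\kappa^{\frac2{1+3\nu}}.$$
This term dominates as $\varepsilon\to0$ for fixed $m$. For Lipschitz gradients the exponent of $m$ is $3/4$, and randomization is necessary to obtain it.

The factor $\log^32m$ remains open. Theorem 2 does not bound the arithmetic cost of the auxiliary problems, and it does not cover constraints that are themselves given by an oracle.
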